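\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Order Independence and the $\delta$-Continuum of Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which entropies $S[p|q]$ can serve to update a prior $q$ to a posterior $p$ when $p$ and $q$ may be density matrices. We require that $S$ not decrease under coarse graining, that updating be well posed, and that the order in which one learns the states of two different subsystems be irrelevant. We prove that the continuous entropies meeting these requirements are exactly the continuous, strictly increasing functions of $(\Tr p^{\delta}q^{1-\delta}-1)/[\delta(1-\delta)]$ with $-1\le\delta\le2$, the cases $\delta=0,1$ being limits. This characterizes the Petz--R\'enyi family among quantum divergences. Locality, additivity and the classical limit are derived, and no differentiability is assumed. For probability distributions every real $\delta$ is allowed, together with two degenerate updating rules. Each member of the family is determined by one feature of the prior that it leaves unchanged, which answers a question of Caticha. In particular, up to a change of scale, Umegaki's relative entropy is the only continuous monotone divergence for which the closest product state is the product of the marginals.
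\end{abstract}

\section{Introduction}

In the method of maximum entropy one is given a prior $q$ and a constraint, and one adopts as posterior the allowed $p$ with the largest entropy $S[p|q]$. The method is only as objective as the choice of $S$. Since Shore and Johnson \cite{SJ} the hope has been that this choice follows from requirements on the updating itself.

Caticha \cite{Caticha} showed that the answer depends on which requirements are made. Given locality and coordinate invariance, preserving the independence of subsystems leads to the usual relative entropy, while preserving their marginals leads to its dual, in which $p$ and $q$ change places. He observed that these are the members $\delta=1$ and $\delta=0$ of a continuum $S_\delta$, and he left two questions open. Is there a corresponding continuum of axioms, each naming a feature of the prior to be preserved? And, once two entropies have been admitted, which others must be?

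For density matrices the second question is much harder, because a classical formula does not say how noncommuting factors are to be arranged. A single R\'enyi divergence has the Petz extension \cite{Petz86}, the sandwiched extension \cite{ML}, and a family that contains both \cite{AD}. The quantum version of R\'enyi's axioms does not decide among them \cite{ML}. Roy \cite{Roy} has recently described all the extensions that are additive and monotone under channels, and there is a vast supply at every positive finite order. The uniqueness theorems that are available \cite{Petz92,Matsumoto,WGE,Longo,Gour} all lead to Umegaki's relative entropy, and they postulate an identity among its numerical values, such as additivity or a chain rule. Updating does not see these values. It sees only the ranking.

The main purpose of this paper is to show that one requirement on the updating removes the whole ambiguity: when we learn the states of two different subsystems, it should not matter which we learn first. The monotone entropies that pass this test are, up to a change of scale, Petz's versions of the $S_\delta$ with $-1\le\delta\le2$. To our knowledge this is the first characterization of the Petz--R\'enyi family that does not start from a restricted class of formulas.

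The argument has two halves. In the first we find the posterior. Order independence makes it an associative mean of positive matrices; on numbers this is a power mean, and Gleason's theorem then dictates how the noncommuting factors are arranged. In the second half we show that these special posteriors determine the entire ranking, and hence the response to every other constraint.

The axioms and their consequences are stated in Section 2 and proved in Section 3. In Section 4 we return to the preservation of marginals and show that it determines the entropy without any help from locality. Section 5 contains remarks on additivity, on the hypotheses and on earlier work, and Section 6 our conclusions.

\section{Entropy as a tool for updating in any order}

We treat two theories side by side. In the \emph{quantum theory} a system is a finite-dimensional complex Hilbert space, a state is a positive definite matrix of unit trace, and a channel is a completely positive trace-preserving map. In the \emph{classical theory} a system is a finite set, a state is a strictly positive probability distribution, written as a diagonal matrix, and a channel is a stochastic map.

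An \emph{entropy} assigns a real number $S[p|q]$ to each pair of states of each system, and is continuous in $(p,q)$ for each system. Larger values are preferred. The examples that will concern us are
\begin{equation}
S_\delta[p|q]=\frac{\Tr p^{\delta}q^{1-\delta}-1}{\delta(1-\delta)},\qquad \delta\ne0,1,  \label{Sdelta}
\end{equation}
and their limits
\begin{equation}
S_1[p|q]=-\Tr p(\log p-\log q),\qquad S_0[p|q]=S_1[q|p].
\end{equation}
An entropy $\varphi(S)$ with $\varphi$ strictly increasing gives the same ranking as $S$, so this much freedom must remain.

\medskip
\textbf{Axiom I: Coarse graining.} \emph{Discarding information does not make a revision of beliefs larger.}

\noindent For every channel $\Lambda$ such that $\Lambda p$ and $\Lambda q$ are states,
\begin{equation}
S[\Lambda p|\Lambda q]\ge S[p|q].
\end{equation}
This is the data processing inequality. It implies that $S$ takes equal values on two pairs that channels can turn into each other. In particular $S$ does not depend on the coordinates, and $S[p\otimes r|q\otimes r]=S[p|q]$. The entropies $\sum_i q_i\Phi(p_i/q_i)$ to which locality leads in \cite{Caticha} obey Axiom I when $\Phi$ is concave, but so do many entropies that are not sums of local terms.

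The remaining axioms refer to just one type of information. The prior $q$ describes a composite system $AB$, and we learn that $B$ is uncorrelated with $A$ and is in the state $t$. The allowed posteriors are then the states $p\otimes t$.

\medskip
\textbf{Axiom II: Well-posedness.} \emph{Such information selects one posterior, and does so stably.}

\noindent The function $p\mapsto S[p\otimes t|q]$ has exactly one maximizer $U_t(q)$ among the states of $A$, and $U_t(q)$ is continuous in $(q,t)$. We say that $U_t$ \emph{eliminates} $B$, and write $U_t^B$ when the subsystem needs to be named.

\medskip
\textbf{Axiom III: Order independence.} \emph{Reports about two different subsystems may be processed in either order.}

\noindent For a prior $q$ on $ABC$ and states $t$ of $B$ and $r$ of $C$,
\begin{equation}
U_t^B\bigl(U_r^C(q)\bigr)=U_r^C\bigl(U_t^B(q)\bigr).  \label{order}
\end{equation}
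Updates by general constraints need not commute, since a later one can spoil an earlier one. That does not happen here. Both routes end with $B$ in the state $t$, with $C$ in the state $r$, and with no correlations. The axiom asks that they also end with the same beliefs about $A$.

These three axioms have the following consequence.

\medskip
\textbf{Theorem 1.} \emph{In the quantum theory an entropy satisfies Axioms I--III if and only if}
\begin{equation}
S=\varphi(S_\delta)\qquad\text{\emph{for some }}-1\le\delta\le2,
\end{equation}
\emph{where $\varphi$ is continuous and strictly increasing on the range of $S_\delta$. The same $\delta$ and $\varphi$ apply to all systems.}

\emph{In the classical theory the same equivalence holds with $\delta$ any real number, provided the updating rule is not one of the two degenerate rules}
\begin{equation}
U_t(q)_i\propto\max_j\frac{q_{ij}}{t_j},\qquad U_t(q)_i\propto\min_j\frac{q_{ij}}{t_j}.  \label{degenerate}
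\end{equation}

To distinguish the members of the family we define the \emph{$\delta$-marginal} of $q$ relative to $t$,
\begin{align}
q_{\delta,t}&=\Bigl(\Tr_B\bigl[q^{1-\delta}(1\otimes t^{\delta})\bigr]\Bigr)^{1/(1-\delta)}\qquad(\delta\ne1),\notag\\
q_{1,t}&=\exp\Tr_B\bigl[(\log q-1\otimes\log t)(1\otimes t)\bigr].  \label{marginal}
\end{align}
For $\delta=0$ this is the ordinary marginal. The $\delta$-marginal of $p\otimes t$ is $p$, so that the next axiom is an instruction to leave something unchanged.

\medskip
\textbf{Axiom III-$\delta$: $\delta$-marginals.} \emph{Learning the state of one subsystem is no reason to revise the $\delta$-marginal of the other.}

\noindent For all $q$ and $t$, the state $q_{\delta,t}/\Tr q_{\delta,t}$ maximizes $p\mapsto S[p\otimes t|q]$.

\medskip
\textbf{Theorem 2.} \emph{In either theory, and for any real $\delta$, Axioms I and III-$\delta$ imply $S=\varphi(S_\delta)$ with $\varphi$ continuous and nondecreasing. If the maximizer is always unique, then $\varphi$ is strictly increasing.}

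\medskip
Theorem 2 provides the continuum of axioms asked for in \cite{Caticha}. Theorem 1, whose axioms contain neither a parameter nor a formula, says that for order-independent quantum updating the list is complete.

\section{The proofs}

In Sections 3.1--3.5 we assume Axioms I--III and deduce Axiom III-$\delta$ for some $\delta$. Section 3.6 proves Theorem 2 and is independent of what precedes it. Section 3.7 completes Theorem 1. We use the abbreviation $\alpha=1-\delta$. A \emph{register} is a system with a chosen basis, and to \emph{read} it is to measure in that basis.

\subsection{Equivalent problems}

A \emph{problem} consists of a prior and a family $\{p\otimes t\}$. Consider two problems, with priors $q,q'$ and posteriors $P,P'$.

\medskip
\textbf{Lemma 1.} \emph{Suppose there are channels $\Lambda$ from the first problem to the second and $\Lambda'$ from the second to the first, each mapping prior to prior and family into family. Then $\Lambda P=P'$.}

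\medskip
\noindent Indeed,
\[
S[\Lambda P|q']\ge S[P|q]\ge S[\Lambda'P'|q]\ge S[P'|q'],
\]
and the maximizer is unique. Three special cases will be used repeatedly.

\begin{itemize}
\item[(a)] If channels $\Gamma,\Gamma'$ acting on $A$ alone turn $q$ into $q'$ and back, then $U_t(q')=\Gamma U_t(q)$.
\item[(b)] If channels acting on $B$ alone turn $q,t$ into $q',t'$ and back, then $U_{t'}(q')=U_t(q)$.
\item[(c)] A channel that fixes the prior and maps the family into itself fixes the posterior. The constant channel then gives $U_t(p\otimes t)=p$.
\end{itemize}

\subsection{Two steps or one}

Axiom III compares two ways of updating in two steps. We show that both agree with updating in a single step,
\begin{equation}
U_t^B\bigl(U_r^C(q)\bigr)=U_{t\otimes r}^{BC}(q).  \label{tower}
\end{equation}

Suppose first that $C$ is a register with values in $\mathbb Z_n$, that $r$ is uniform, and that $q=\sum_kq_k\otimes|k\rangle\langle k|$. Introduce a second register $K$ of the same size and share the value $k$ between the two:
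\[
\hat q=\frac1n\sum_{b,c}q_{b+c}\otimes|b\rangle\langle b|_K\otimes|c\rangle\langle c|_C .
\]
Let $\Lambda$ read $k$ and output a uniformly random pair $(b,c)$ with $b+c=k$. Let $\Lambda'$ read $(b,c)$ and output $b+c$. These channels exchange $q$ and $\hat q$. Moreover $\Lambda$ turns $r$ into $r\otimes r$, while the output of $\Lambda'$ is uniform and independent of everything else as soon as one of its two inputs is. Lemma 1 therefore applies in two ways, and gives
\[
U_r^C(\hat q)=U_r^C(q)\otimes r_K,\qquad U_{t\otimes r}^{BK}(\hat q)=U_{t\otimes r}^{BC}(q)\otimes r_C .
\]
Now eliminate $BK$ from the first state and $C$ from the second. By (b) and (c) the results are the two sides of (\ref{tower}). They are equal by Axiom III, applied to $\hat q$ and the subsystems $BK$ and $C$.

Next let $q$ have the same form and let $r$ be diagonal with rational entries $n_k/n$. Splitting the value $k$ into $n_k$ equally likely values is reversible and makes $r$ uniform, so (\ref{tower}) follows from (b). By continuity it holds for every diagonal $r$. This settles the classical theory.

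For a general $q$ choose an eigenbasis of $r$, and let $G$ be the group of matrices on $C$ that are diagonal in it with entries $\pm1$. Let $K$ now be a register with values in $G$ and uniform state $u$, and put
\[
\hat q=\frac1{|G|}\sum_{g\in G}gqg\otimes|g\rangle\langle g|,\qquad q^\circ=U_u^K(\hat q).
\]
Conjugating by an element of $G$ while translating $K$ by it fixes $\hat q$. By (c), $q^\circ$ commutes with $G$, so it has the form for which (\ref{tower}) is already known. The channel that reads $g$ and applies it to $C$ exchanges $\hat q$ and $q\otimes u$. Since $grg=r$, Lemma 1 and (a) give
\[
U_r^C(\hat q)=U_r^C(q)\otimes u,\qquad U_{t\otimes r}^{BC}(\hat q)=U_{t\otimes r}^{BC}(q)\otimes u .
\]
Eliminating $K$ and using Axiom III we get $U_r^C(q^\circ)=U_r^C(q)$ and $U_{t\otimes r}^{BC}(q^\circ)=U_{t\otimes r}^{BC}(q)$. Thus (\ref{tower}) for $q^\circ$ implies (\ref{tower}) for $q$.

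\subsection{Locality}

We show next that the blocks of a direct sum are updated separately. It is convenient to let $U_t$ accept any positive definite prior, by normalizing it first.

For $a>0$ consider the prior $q\oplus at$ on $(A\oplus\mathbb C)\otimes B$. Measuring which block is occupied fixes this prior, so by (c) the posterior is block diagonal. We may therefore define a positive definite matrix $R_t^a(q)$ by
\[
U_t(q\oplus at)\propto R_t^a(q)\oplus a .
\]
Clearly $R_t^{\lambda a}(\lambda q)=\lambda R_t^a(q)$. By (a), the second block can be exchanged for any positive definite matrix $s$ of the same trace:
\begin{equation}
U_t\bigl(q\oplus(s\otimes t)\bigr)\propto R_t^{\Tr s}(q)\oplus s.  \label{spectator}
\end{equation}

Now take a prior with three blocks, $q\oplus q'\oplus at$. Attach a copy $B'$ of $B$ in the state $t$, measure which block is occupied, and swap $B$ with $B'$ if it is the second. By Lemma 1, eliminating $BB'$ from the new prior gives the same result as eliminating $B$ from the old one. By (\ref{tower}) we may eliminate $B$ first and $B'$ afterwards. In the first step $B$ is an independent factor $t$ in the second and third blocks, so (\ref{spectator}) applies; by (a), the factor $t$ on $B'$ in the first block is left as it is. In the second step (\ref{spectator}) applies again, with $s$ made of the first and third blocks. The result is
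\begin{equation}
U_t(q\oplus q'\oplus at)\propto R_t^{a+\Tr q'}(q)\oplus R_t^{b}(q')\oplus a  \label{three}
\end{equation}
for some $b>0$. The argument also works with $a=0$, that is, without the third block.

Apply (\ref{three}) to $\lambda q\oplus(1-\lambda)q\oplus at$, with $0<\lambda<1$ and $a>0$. Splitting a block is reversible, so by (a) the posterior is proportional to $\lambda R_t^a(q)\oplus(1-\lambda)R_t^a(q)\oplus a$. Comparison of the first blocks gives
\[
R_t^a(q)=R_t^{a'}(q),\qquad a'=\frac{a+(1-\lambda)\Tr q}{\lambda}.
\]
As $\lambda$ varies, $a'$ takes every value larger than $a$. Hence $R_t^a$ does not depend on $a$, and we call it $R_t$. It is continuous in $(q,t)$ and satisfies
\begin{gather}
R_t(\lambda q)=\lambda R_t(q),\qquad R_t(X\otimes t)=X,\qquad R_t(q\oplus q')=R_t(q)\oplus R_t(q'),  \label{R1}\\
R_tR_r=R_{t\otimes r}=R_rR_t,\qquad U_t(q)\propto R_t(q).  \label{R2}
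\end{gather}
The direct sum rule is (\ref{three}). The composition rule is (\ref{tower}) applied to $q\oplus(t\otimes r)$. The last relation follows from (a) and from (\ref{three}) with $a=0$ and $q'=q$. Finally, $R_t$ inherits the invariance (b), and by (a) it is covariant under unitaries on $A$.

For positive definite matrices $X_i$ and positive weights $w_i$ with sum one, define a \emph{mean} by
\begin{equation}
M(X_i;w_i)=R_w\Bigl(\sum_iw_iX_i\otimes|i\rangle\langle i|\Bigr).
\end{equation}
When no weights are shown they are equal. The mean has four properties.

\begin{itemize}
\item[(M1)] It is continuous. It is unchanged when entries are permuted, or when equal entries are merged and their weights added. The mean of a single entry is that entry.
\item[(M2)] It is homogeneous, unitarily covariant, and acts block by block on direct sums.
\item[(M3)] The mean of a mixture of weighted lists is the weighted mean of their means.
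\item[(M4)] $R_t\bigl(M(q_i;w_i)\bigr)=M\bigl(R_t(q_i);w_i\bigr)$.
\end{itemize}

\noindent Properties (M1) and (M2) follow from (a), (b) and (\ref{R1}). Property (M4) is $R_tR_w=R_wR_t$ combined with (\ref{R1}). For (M3), repeat entries so that all the lists have the same weights $v$, namely the product of their separate weight distributions, and use $R_{w\otimes v}=R_wR_v$ with (\ref{R1}). Note also that for diagonal $q$ and $t$,
\begin{equation}
R_t(q)_i=M(q_{ij}/t_j;\,t_j),  \label{diagonal}
\end{equation}
where the mean is taken over $j$.

\subsection{Means of numbers}

Put $f_\alpha(x)=x^\alpha$ for $\alpha\ne0$, and $f_0(x)=\log x$.

\medskip
\textbf{Lemma 2.} \emph{On positive numbers $M$ is the maximum, or the minimum, or there is a real $\alpha$ such that}
\begin{equation}
f_\alpha\bigl(M(x_i;w_i)\bigr)=\sum_iw_if_\alpha(x_i).  \label{power}
\end{equation}

\noindent For strictly increasing means this is the classical result of Kolmogorov, Nagumo and de Finetti \cite{HLP}. We do not know in advance that $M$ is increasing, so we give a proof.

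Pass to logarithms, $m(x_i;w_i)=\log M(e^{x_i};w_i)$, so that $m$ commutes with translations. Write $[x,y]_s=m(x,y;1-s,s)$. For fixed $x,y$ the curve $\gamma(s)=[x,y]_s$ is continuous on $(0,1)$; we set $\gamma(0)=x$ and $\gamma(1)=y$. By (M3),
\begin{equation}
m\bigl(\gamma(s_i);w_i\bigr)=\gamma\Bigl(\sum_iw_is_i\Bigr),\qquad s_i\in[0,1].  \label{affine}
\end{equation}
Also by (M3), it suffices to find the means of two entries.

On $(0,1)$ the curve $\gamma$ is either injective or constant, a dichotomy familiar from abstract convexity \cite{Neumann}. For if $\gamma(a)=\gamma(b)$ with $0<a<b<1$, then (\ref{affine}) makes $\gamma$ constant on $[a,b]$. Since $\gamma(\lambda s)=[x,\gamma(s)]_\lambda$, it is constant on each $[\lambda a,\lambda b]$ with $0<\lambda\le1$, and hence on $(0,b)$. In the same way it is constant on $(a,1)$.

Suppose all the curves are constant. Then $k(y)=[0,y]_s$ does not depend on $s\in(0,1)$. It is continuous and satisfies
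\[
k(0)=0,\qquad k(k(y))=k(y),\qquad k(y)-k(-y)=y .
\]
Its image is thus an unbounded interval containing $0$, on which $k$ is the identity. If the image contains $[0,\infty)$ then $k(y)=\max(0,y)$, and otherwise $k(y)=\min(0,y)$. These are the first two alternatives.

Suppose instead that one curve is injective. Its inverse $f$ is continuous and strictly monotone on an open interval, and for entries in that interval (\ref{affine}) reads $f(m(x_i;w_i))=\sum_iw_if(x_i)$. On a smaller open interval $J$, and for small $h$, translation invariance gives the same identity for $f(\,\cdot+h)$. Thus $f(x+h)$, regarded as a function of $f(x)$, preserves convex combinations:
\[
f(x+h)=a(h)f(x)+b(h),\qquad x\in J .
\]
Integrating against smooth test functions $\psi(x)$ with $(\int\psi f,\int\psi)$ equal to $(1,0)$ and to $(0,1)$ shows that $a$ and $b$ are smooth. So $f$ is smooth on $J$, and $f'=\alpha f+b'(0)$ with $\alpha=a'(0)$. Therefore $f$ is an affine function of $F(x)=f_\alpha(e^x)$. Translating once more, we find an $\ell>0$ such that
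\begin{equation}
F\bigl(m(x_i;w_i)\bigr)=\sum_iw_iF(x_i)\qquad\text{whenever all }|x_i-x_j|<\ell .  \label{localmean}
\end{equation}

It remains to remove the restriction. For arbitrary $x,y$, equations (\ref{affine}) and (\ref{localmean}) show that $F(\gamma(s))$ is locally affine on $(0,1)$. Hence
\[
F(\gamma(s))=(1-s)\,c_0(x,y)+s\,c_1(x,y),\qquad0<s<1,
\]
and $c_0,c_1$ are continuous because they are determined by $\gamma(1/3)$ and $\gamma(2/3)$. The set of $(x,y)$ on which $c_0=F(x)$ is closed and contains the diagonal. It is also open. Near any of its points we have $c_0=F(x_0)$ for some $x_0$ with $|x_0-x|<\ell$, and then $\gamma(s)\to x_0$ as $s\to0$. Taking this limit in $\gamma(s/2)=[x,\gamma(s)]_{1/2}$ gives $x_0=[x,x_0]_{1/2}$, which by (\ref{localmean}) forces $x_0=x$. So $c_0=F(x)$ on the whole plane, and likewise $c_1=F(y)$. This proves Lemma 2.

In the classical theory we can stop here: by (\ref{diagonal}), either the rule is one of (\ref{degenerate}), or Axiom III-$\delta$ holds with $\delta=1-\alpha$.

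\subsection{Means of matrices}

We continue in the quantum theory. Let $X$ be a positive definite $d\times d$ matrix. For a unit vector $v$ let $g_v=1-2|v\rangle\langle v|$. The matrix $Y_v=M(X,g_vXg_v)$ commutes with $g_v$, so $v$ is one of its eigenvectors. Call the eigenvalue $x_X(v)$. It is continuous in $v$, and by (M2) it does not change when a further block is added to $X$.

For an orthonormal basis $e=(e_1,\dots,e_d)$ let $G_e$ be the group of diagonal sign matrices, and let $T_e(X)$ be the mean of the matrices $gXg$, $g\in G_e$. By (M3) this is also the mean of the matrices $gY_{e_i}g$, for any fixed $i$. All of these have the same one-dimensional block $x_X(e_i)$. Therefore
\begin{equation}
T_e(X)=\sum_ix_X(e_i)\,|e_i\rangle\langle e_i| .
\end{equation}
The point is that the $i$-th entry depends on $e_i$ and not on the other basis vectors.

Now eliminate the entire system, with $t=1/d$. By (b), the number $R_{1/d}(X)$ is unitarily invariant, and by (\ref{diagonal}) it is $d$ times the mean of the eigenvalues $\lambda_i$ of $X$. By (M4), $R_{1/d}(T_e(X))=R_{1/d}(X)$. Hence, for every orthonormal basis,
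\begin{equation}
M\bigl(x_X(e_1),\dots,x_X(e_d)\bigr)=M(\lambda_1,\dots,\lambda_d).  \label{frame}
\end{equation}

This rules out the degenerate means. Take $X=1+c|v_0\rangle\langle v_0|$, with $c=1$ if $M$ is the maximum and $c=-1/2$ if it is the minimum. By (M2), $x_X(v)=\xi(|\langle v_0|v\rangle|^2)$, where $\xi$ is a continuous function on $[0,1]$, the same for all $d\ge2$, and $\xi(0)=1$. A basis in which all the squared overlaps equal $1/d$ gives $\xi(1/d)=1+c$ for every $d$, which is impossible.

So (\ref{power}) holds, and (\ref{frame}) says that $f_\alpha(x_X(v))$ has the same sum over every orthonormal basis. Gleason's theorem \cite{Gleason} states that in dimension $d\ge3$ a nonnegative function on the unit sphere with this property equals $\langle v|H|v\rangle$ for a Hermitian $H$. Our function is bounded, and adding a constant makes it nonnegative, so it has this form. By covariance $H$ commutes with the sign matrices of an eigenbasis of $X$, and so it is diagonal in that basis. On an eigenvector of $X$ we have $Y_v=X$. It follows that $H=f_\alpha(X)$, that is,
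\begin{equation}
f_\alpha\bigl(T_e(X)\bigr)=\sum_i\langle e_i|f_\alpha(X)|e_i\rangle\,|e_i\rangle\langle e_i| .  \label{twirl}
\end{equation}
Adding a block extends this to $d<3$.

Finally let $q$ be any prior on $AB$. Let $e$ be any basis of $A$ and $e'$ an eigenbasis of $t$. Let $\bar q$ be the mean of the matrices $(g\otimes g')q(g\otimes g')$ with $g\in G_e$ and $g'\in G_{e'}$. It commutes with every $g\otimes g'$, so it is diagonal in the product basis. By (M3),
\[
\bar q=T_{e\otimes e'}(\bar q)=T_{e\otimes e'}(q).
\]
Since $g'$ fixes $t$, (M4) and (b) give $T_e(R_t(q))=R_t(\bar q)$. Evaluate the left side by (\ref{twirl}), and the right side by (\ref{diagonal}), (\ref{power}) and (\ref{twirl}). For $\alpha\ne0$ we obtain
\[
\langle e_i|R_t(q)^\alpha|e_i\rangle=\sum_jt_j^{1-\alpha}\langle e_ie'_j|q^\alpha|e_ie'_j\rangle ,
\]
and for $\alpha=0$,
\[
\langle e_i|\log R_t(q)|e_i\rangle=\sum_jt_j\bigl(\langle e_ie'_j|\log q|e_ie'_j\rangle-\log t_j\bigr).
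\]
The unit vector $e_i$ is arbitrary. Hence $R_t(q)=q_{\delta,t}$ with $\delta=1-\alpha$, and by (\ref{R2}) Axiom III-$\delta$ holds.

\subsection{From the posterior to the ranking}

Here we prove Theorem 2, assuming only Axioms I and III-$\delta$. We must show that a state preferred by $S_\delta$ is never ranked lower by $S$. We do this first for small changes that commute with $p$, and then join such changes into a path. Attaching an independent system if necessary, we take $d\ge2$.

\medskip
\textbf{Lemma 3.} \emph{Let $p(s)$, $0\le s\le1$, be a continuously differentiable curve of states, all diagonal in one basis, and let $q$ be any state. If $\frac{d}{ds}S_\delta[p(s)|q]>0$ throughout, then $S[p(1)|q]\ge S[p(0)|q]$.}

\medskip
\noindent Let $p$ be diagonal, and let $h$ be a real diagonal matrix with $\sum_ip_ih_i=0$ and $|h_i|<1/2$. Let $\kappa$ be the derivative of $S_\delta[p(1+xh)|q]$ at $x=0$:
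\begin{align*}
\kappa&=\frac1\alpha\sum_ip_i^{1-\alpha}(q^\alpha)_{ii}\,h_i&&(\alpha\ne0),\\
\kappa&=\sum_ip_ih_i\bigl[(\log q)_{ii}-\log p_i\bigr]&&(\alpha=0).
\end{align*}
To use Axiom III-$\delta$ we need a subsystem that is independent of the rest in the state $p$. We manufacture one by a variant of von Neumann's method for obtaining a fair bit from two tosses of a biased coin \cite{vN}.

Let $\sigma=(\sigma_{ij})_{i\le j}$ be independent random signs with expectations $h_i-h_j$, and let $w$ be their joint distribution. Put
\[
\hat p=p\otimes p\otimes w,\qquad\hat q=q\otimes p\otimes w,
\]
so that $S[\hat p|\hat q]=S[p|q]$. To the basis vector $(i,j,\sigma)$ assign the sign $\eta=\sigma_{ij}$ if $i\le j$, and $\eta=-\sigma_{ji}$ if $i>j$. Then
\begin{equation}
\sum_{j,\sigma}p_jw_\sigma\,\eta(i,j,\sigma)=\sum_jp_j(h_i-h_j)=h_i .  \label{bias}
\end{equation}
Pair $(i,j,\sigma)$ with $(j,i,\sigma)$ when $i\ne j$, and pair $(i,i,\sigma)$ with the vector obtained by reversing $\sigma_{ii}$. Partners have equal weight in $\hat p$ and opposite values of $\eta$. Labelling each basis vector by its sign and its pair thus factors the system as $AB$, where $A$ is two-dimensional, and
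\[
\hat p=\tfrac12\otimes t,\qquad t_{\text{pair}}=2p_ip_jw_\sigma .
\]

We compute the $\delta$-marginal of $\hat q$. Partners differ in their second or third index, so $f_\alpha(\hat q)$ has no matrix element between them, and the $\delta$-marginal is diagonal. For $\alpha\ne0$, by (\ref{bias}), its $\alpha$-th power has the entries
\[
2^{-\alpha}\sum_ip_i^{1-\alpha}(q^\alpha)_{ii}(1\pm h_i)=2^{-\alpha}(Q\pm\alpha\kappa),\qquad Q=\Tr p^{1-\alpha}q^\alpha .
\]
For $\alpha=0$ its logarithm has the entries $\sum_ip_i(1\pm h_i)[(\log q)_{ii}-\log2p_i]$, which differ by $2\kappa$. After normalization its entries are therefore $(1\pm z)/2$, where
\[
z(\kappa)=\tanh\Bigl(\frac1\alpha\artanh\frac{\alpha\kappa}{Q}\Bigr)\quad(\alpha\ne0),\qquad z(\kappa)=\tanh\kappa\quad(\alpha=0).
\]
Axiom III-$\delta$ says that $S[\hat p(1+z\eta)|\hat q]\ge S[\hat p|\hat q]$. Discard the two attached systems. By Axiom I and (\ref{bias}),
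\begin{equation}
S[p(1+z(\kappa)h)|q]\ge S[p|q].  \label{step}
\end{equation}

If $\kappa>0$ then $z(\kappa)>0$. Replacing $h$ by $\varepsilon h$, with $0\le\varepsilon\le1$, replaces the step length by $\varepsilon z(\varepsilon\kappa)$, which takes every value between $0$ and $z(\kappa)$. So no sufficiently short step in a diagonal direction of increase of $S_\delta$ can lower $S$. This proves the lemma for a straight segment: by continuity there is a last point at which $S$ is at least its initial value, and that point must be the endpoint. For a general curve, inscribe a polygon so fine that $S_\delta$ has positive derivative along each side. Lemma 3 follows.

\medskip
Now let $p,p'$ be arbitrary states with
\[
\Delta=S_\delta[p'|q]-S_\delta[p|q]>0 .
\]
Although they need not commute with each other, both commute with $1/d$. Let $\gamma(s)$, $0\le s\le1$, be the broken line from $p$ to $1/d$ to $p'$, and put $E(s)=S_\delta[\gamma(s)|q]$. The function $E$ need not increase. We compensate for this by moving only a small part of the state at a time, while another part absorbs the difference.

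Call $p$ \emph{regular} if there is a traceless Hermitian $V$ commuting with $p$ (diagonal, in the classical theory) such that $L(x)=S_\delta[p+xV|q]$ has $L'(0)\ne0$. On the states diagonal in a given basis $S_\delta[\,\cdot\,|q]$ is strictly concave, since its Hessian is diagonal with entries $-p_i^{\delta-2}(q^{1-\delta})_{ii}$. It has at most one critical point there, so regular states are dense. As $S$ is continuous, we may assume that $p$ and $p'$ are regular.

Attach a uniform register with $2N$ values. The prior becomes $\bigoplus_kq/2N$. For candidates of the form $\bigoplus_kp^{(k)}/2N$, the value of $S_\delta$ is the average of the numbers $S_\delta[p^{(k)}|q]$. Start with every $p^{(k)}$ equal to $p$. Let one of the first $N$ blocks follow $\gamma(s)$, while each of the last $N$ follows $p+x(s)V$, where
\begin{equation}
N\bigl[L(x(s))-L(0)\bigr]=E(0)+s\Delta-E(s).  \label{reservoir}
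\end{equation}
The right side is bounded and vanishes at both ends, and $L$ is smoothly invertible near $0$. For large $N$ there is thus a solution $x(s)$ near $0$, smooth on each leg of $\gamma$, with $x(0)=x(1)=0$. By (\ref{reservoir}) the total $S_\delta$ increases at the constant rate $\Delta/2N$. On each leg every block stays diagonal in a fixed basis, so Lemma 3 applies to each leg.

We have changed one block from $p$ to $p'$, restored the others, and not lowered $S$. Repeat this for all the first $N$ blocks. Then change the last $N$ blocks in the same way, letting the first $N$, which are now in the regular state $p'$, do the compensating. At the end every block is $p'$. Removing the register gives $S[p|q]\le S[p'|q]$.

The same conclusion holds when $\Delta=0$, because by strict concavity $p$ is a limit of states with smaller $S_\delta$. Pairs $(p,q)$ and $(p',q')$ with different priors, even on different systems, are compared by using the common prior $q\otimes q'$ and the candidates $p\otimes q'$ and $q\otimes p'$. Thus
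\begin{equation}
S_\delta[p|q]\le S_\delta[p'|q']\quad\Longrightarrow\quad S[p|q]\le S[p'|q'],
\end{equation}
which means that $S=\varphi(S_\delta)$ with $\varphi$ nondecreasing. The range of $S$ is a union of intervals through the common value $S[q|q]$, and so is an interval; the same is true of $S_\delta$. Hence $\varphi$ has no jumps.

Finally, suppose $\varphi$ is constant on an open interval in the range of $S_\delta$. Choose $t,r$ with $S_\delta[t|r]$ in this interval, and take the prior $p_0\otimes r$, with $p_0$ a state of a two-dimensional system. Its normalized $\delta$-marginal is $p_0$, and every $p$ near $p_0$ gives the same value of $S[p\otimes t|p_0\otimes r]$. The maximizer is then not unique. This proves Theorem 2.

\subsection{The range of $\delta$, and the converse}

We now know that Axioms I--III imply $S=\varphi(S_\delta)$ with $\varphi$ strictly increasing, apart from the degenerate classical rules. Consequently $S_\delta$ itself must obey Axiom I.

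In the classical theory it always does, by Jensen's inequality. In the quantum theory it does for $0\le\delta\le2$, by the monotonicity of Petz's quasi-entropies under channels \cite{Petz86,HMPB}. Since $S_\delta[p|q]=S_{1-\delta}[q|p]$, it does for $-1\le\delta\le2$. Its failure outside this interval is also known, and we recall the reason. Discarding the block label in $\frac12p\oplus\frac12p'$ and $\frac12q\oplus\frac12q$ shows that Axiom I makes $S_\delta$ concave in $p$. For $\delta>2$ this says that $\Tr p^\delta q^{1-\delta}$ is convex in $p$ for every $q$, so that $p\mapsto p^\delta$ is convex in the matrix order on states. By scaling and adding a one-dimensional block, it would be convex on all positive definite matrices. But $x^\delta$ is not operator convex for $\delta>2$ \cite[Ch.~V]{Bhatia}. The case $\delta<-1$ follows by symmetry.

It remains to check Axioms II and III. With $p_*=q_{\delta,t}/\Tr q_{\delta,t}$, direct substitution gives
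\begin{equation}
S_\delta[p\otimes t|q]=S_\delta[p_*\otimes t|q]+(\Tr q_{\delta,t})^{1-\delta}\,S_\delta[p|p_*],  \label{sibson}
\end{equation}
a form of Sibson's identity \cite{Sibson,SW}. If $p$ and $p_*$ have eigenvalues $a_i,b_j$ and eigenvectors $v_i,v'_j$, then
\[
S_\delta[p|p_*]=-\sum_{i,j}|\langle v_i|v'_j\rangle|^2\,\frac{\delta a_i+(1-\delta)b_j-a_i^\delta b_j^{1-\delta}}{\delta(1-\delta)} .
\]
The fraction, and its limits at $\delta=0,1$, are positive unless $a_i=b_j$. So $p=p_*$ is the only maximizer in (\ref{sibson}), and it is continuous in $(q,t)$. Applying (\ref{marginal}) twice, in either order, gives $q_{\delta,t\otimes r}$, and intermediate normalizations only change the result by a scalar. This is Axiom III, and Theorem 1 is proved.

\section{Do the marginals determine the entropy?}

\subsection{The axiom of subsystem marginals}

The alternative axiom of \cite{Caticha} concerns information of a slightly different type. We are told that $A$ and $B$ are independent, and nothing about the state of either.

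\medskip
\textbf{Axiom III-alt: Subsystem marginals.} \emph{Removing correlations leaves the marginals as they were.}

\noindent Among all product states of $AB$, the product $q_A\otimes q_B$ of the marginals of the prior maximizes $S[\,\cdot\,|q]$.

In \cite{Caticha} this was used to determine a smooth function $\Phi$, after locality and coordinate invariance had reduced the entropy to $\int q\,\Phi(p/q)$. That reduction is unnecessary, and the result holds for density matrices as well.

\medskip
\textbf{Theorem 3.} \emph{In either theory, an entropy satisfies Axioms I and III-alt if and only if $S=\varphi(S_0)$ with $\varphi$ continuous and nondecreasing. The product of the marginals is always the only maximizer if and only if $\varphi$ is strictly increasing.}

\medskip
\noindent Axioms II and III are not assumed here. Since $-S_0[p|q]=\Tr q(\log q-\log p)$, the theorem characterizes Umegaki's relative entropy by continuity and two inequalities.

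\subsection{Proof}

Fix $q$ on $AB$ and a candidate $p\otimes t$. We derive Axiom III-$\delta$ for $\delta=0$ by hiding $B$ among copies of $t$, as in the convex-split construction of \cite{ADJ}.

Let $\Lambda$ choose $k$ uniformly from $1,\dots,n$, record it in a register $K$, place $B$ in the $k$-th of $n$ slots $B_1,\dots,B_n$, and fill the other slots with $t$. Let $\Lambda'$ read $k$ and keep only $A$ and the $k$-th slot. Then $\Lambda'\Lambda$ is the identity. With $u$ the uniform state of $K$,
\[
\Lambda(p\otimes t)=(p\otimes u)\otimes t^{\otimes n}
\]
is a product state for the division of the system into $AK$ and $B_1\cdots B_n$. The marginals of $\Lambda q$ for this division are $q_A\otimes u$ and a state $\omega$ whose marginal in each slot is
\[
t_n=\Bigl(1-\frac1n\Bigr)t+\frac1n\,q_B .
\]
Using Axiom I, then Axiom III-alt, and then Axiom I for $\Lambda'$,
\[
S[p\otimes t|q]\le S[\Lambda(p\otimes t)|\Lambda q]\le S[(q_A\otimes u)\otimes\omega|\Lambda q]\le S[q_A\otimes t_n|q].
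\]
Letting $n\to\infty$ gives $S[p\otimes t|q]\le S[q_A\otimes t|q]$. Theorem 2 now yields $S=\varphi(S_0)$.

The converse, and the uniqueness of the maximizer for strictly increasing $\varphi$, follow from
\[
S_0[p\otimes t|q]=S_0[q_A\otimes q_B|q]+S_0[p|q_A]+S_0[t|q_B].
\]
The first term on the right is minus the mutual information, and it takes every negative value as $q$ and the systems vary. If $\varphi$ is constant on an open interval we can place this term in it, and then all nearby product states are maximizers too. This proves Theorem 3.

\section{Further remarks}

\subsection{Additivity and independence}

The R\'enyi form
\begin{equation}
\hat S_\delta[p|q]=\frac{\log\Tr p^\delta q^{1-\delta}}{\delta(1-\delta)},\qquad\hat S_0=S_0,\quad\hat S_1=S_1,
\end{equation}
is a strictly increasing function of $S_\delta$. It is additive over independent systems and has range $(-\infty,0]$. So in the quantum theory the existence of an additive scale is a consequence of Axioms I--III. If $S$ is itself additive, then it is an increasing additive function of $\hat S_\delta$, and hence a positive multiple of it. The additive solutions are thus, up to a negative factor, the Petz--R\'enyi divergences of orders in $(0,2]$, with the two arguments in either order.

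Commuting pairs already determine both $\delta$ and $\varphi$. Every other continuous monotone extension of a classical R\'enyi divergence of positive finite order therefore updates either in an ill-posed or in an order-dependent way. This applies to the sandwiched divergences of order different from one, to the Belavkin--Staszewski entropy, and to all the extensions in \cite{Roy} except Petz's.

The axiom of subsystem independence in \cite{Caticha} says that a product prior, constrained to have given marginals, is updated to their product. Within our family it selects $\delta=1$. It holds for $S_1$ by the subadditivity of the von Neumann entropy. For $\delta\ne1$ it fails already for distributions: stationarity would require $(p_1/q_1)^{\delta-1}(p_2/q_2)^{\delta-1}$ to be a function of the first variable plus a function of the second, which is false when both factors vary. Together with Theorem 3 this shows that the conflict found in \cite{Caticha} cannot be escaped by giving up locality. No entropy obeying Axiom I selects, as unique posteriors, both those demanded by subsystem independence and those demanded by subsystem marginals.

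\subsection{On the hypotheses}

Neither Axiom I nor Axiom III can be dropped. By Section 3.7, the quantum $S_3$ satisfies II and III but not I. The sum $S_0+S_1$ satisfies I. It satisfies II because it is strictly concave in $p$ and tends to $-\infty$ at the boundary, locally uniformly in the other variables. It is additive and symmetric, so if it satisfied III it would be a multiple of $\hat S_{1/2}$, which is bounded for fixed $q$. Thus additivity does not imply order independence.

The degenerate classical rules (\ref{degenerate}) do occur. They are produced by $-\log\max_i(q_i/p_i)$ and $-\log\max_i(p_i/q_i)$. We have not classified the entropies that lead to them. They are excluded if the posterior depends differentiably on the prior and, as Section 3.5 shows, they have no quantum extension satisfying our axioms.

All our statements concern finite systems and strictly positive states, and continuity is assumed throughout. The proofs also use in an essential way that one entropy serves for systems of every size.

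\subsection{Relation to other axiomatizations}

For distributions the $\delta$-family has been reached along several routes. Uffink \cite{Uffink} and Jizba and Korbel \cite{JK} obtain it from the Shore--Johnson axioms. Amari \cite{Amari} finds it as the intersection of the $f$-divergences with the Bregman divergences. Tr\'esor, van de Laar and de Vries \cite{TLV} derive it from locality and consistency under changes of resolution and of total mass. The closest ancestor of Axiom III is Csisz\'ar's transitivity postulate \cite{Csiszar}, of which (\ref{tower}) is an analogue for a very small class of constraints. All these derivations assume locality or a sum over points. Without locality, Mu, Pomatto, Strack and Tamuz \cite{MPST} show that additive monotone divergences are mixtures of R\'enyi divergences. A link between consistency in stages and exponential means is also known for risk measures \cite{KS}.

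For density matrices, Vanslette \cite{Vanslette} carries the design argument of \cite{Caticha} over to the variational derivative of the entropy and arrives at $S_1$. Petz \cite{Petz92} characterizes Umegaki's entropy by an exact chain rule for conditional expectations. Matsumoto \cite{Matsumoto} uses monotonicity, additivity and asymptotic semicontinuity. Wilming, Gallego and Eisert \cite{WGE} replace the last of these by continuity and superadditivity, and Longo \cite{Longo} extends this to von Neumann algebras. Gour \cite{Gour} combines additivity with a stronger form of monotonicity. Theorem 3 differs from these results in using no additivity or chain rule, and Theorem 1 also in reaching the other orders.

The nearest quantum precedent for Theorem 1 is infinitesimal. Jen\v{c}ov\'a \cite{Jencova} showed that, among the geometries induced on positive matrices by quasi-entropies, the dually flat ones belong to the Wigner--Yanase--Dyson metrics, which are the metrics of the $S_\delta$. There the quasi-entropy form is the starting point. Similarly, Moln\'ar \cite{Molnar} studies associativity-type laws within the class of Kubo--Ando means, whereas the mean of Section 3.3 is not assumed to belong to any given class.

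\section{Conclusions}

Coarse graining allows a great many quantum entropies, and additivity still leaves a great many. The demand that two reports about different subsystems can be processed in either order, with a unique and stable result, leaves a single closed interval. It fixes the classical formula and the arrangement of the noncommuting factors at the same time.

The remaining parameter has a meaning in terms of updating alone: $\delta$ says which marginal of the prior is kept when another subsystem becomes known. Keeping the ordinary marginal gives $\delta=0$, and keeping independence under marginal constraints gives $\delta=1$. Entropy is therefore not unique, as \cite{Caticha} concluded, but under our axioms the alternatives are exactly the $\delta$-continuum that was singled out there.

\begin{thebibliography}{99}
\bibitem{SJ} J. E. Shore and R. W. Johnson, IEEE Trans. Inf. Theory \textbf{26}, 26 (1980).

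\bibitem{Caticha} A. Caticha, ``Relative entropy and inductive inference,'' AIP Conf. Proc. \textbf{707}, 75 (2004).

\bibitem{Petz86} D. Petz, ``Quasi-entropies for finite quantum systems,'' Rep. Math. Phys. \textbf{23}, 57 (1986).

\bibitem{ML} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, J. Math. Phys. \textbf{54}, 122203 (2013); arXiv:1306.3142.

\bibitem{AD} K. M. R. Audenaert and N. Datta, J. Math. Phys. \textbf{56}, 022202 (2015); arXiv:1310.7178.

\bibitem{Roy} P. Roy, ``Characterization of additive quantum R\'enyi divergences,'' arXiv:2612.50025.

\bibitem{Petz92} D. Petz, ``Characterization of the relative entropy of states of matrix algebras,'' Acta Math. Hungar. \textbf{59}, 449 (1992).

\bibitem{Matsumoto} K. Matsumoto, ``Reverse test and characterization of quantum relative entropy,'' arXiv:1010.1030.

\bibitem{WGE} H. Wilming, R. Gallego and J. Eisert, Entropy \textbf{19}, 241 (2017); arXiv:1702.08473.

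\bibitem{Longo} R. Longo, ``Axioms for relative entropy,'' arXiv:2611.21549.

\bibitem{Gour} G. Gour, ``A single physical principle determines quantum relative entropy,'' arXiv:2607.01712.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities} (Cambridge University Press, 1934), Chapters III and VI.

\bibitem{Neumann} W. D. Neumann, ``On the quasivariety of convex subsets of affine spaces,'' Arch. Math. \textbf{21}, 11 (1970).

\bibitem{Gleason} A. M. Gleason, ``Measures on the closed subspaces of a Hilbert space,'' J. Math. Mech. \textbf{6}, 885 (1957).

\bibitem{vN} J. von Neumann, ``Various techniques used in connection with random digits,'' Nat. Bur. Standards Appl. Math. Ser. \textbf{12}, 36 (1951).

\bibitem{HMPB} F. Hiai, M. Mosonyi, D. Petz and C. B\'eny, ``Quantum $f$-divergences and error correction,'' Rev. Math. Phys. \textbf{23}, 691 (2011).

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).

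\bibitem{Sibson} R. Sibson, ``Information radius,'' Z. Wahrsch. Verw. Gebiete \textbf{14}, 149 (1969).

\bibitem{SW} N. Sharma and N. A. Warsi, Phys. Rev. Lett. \textbf{110}, 080501 (2013).

\bibitem{ADJ} A. Anshu, V. K. Devabathini and R. Jain, Phys. Rev. Lett. \textbf{119}, 120506 (2017).

\bibitem{Uffink} J. Uffink, Stud. Hist. Phil. Mod. Phys. \textbf{26}, 223 (1995).

\bibitem{JK} P. Jizba and J. Korbel, Phys. Rev. Lett. \textbf{122}, 120601 (2019).

\bibitem{Amari} S. Amari, IEEE Trans. Inf. Theory \textbf{55}, 4925 (2009).

\bibitem{TLV} R. Tr\'esor, T. van de Laar and B. de Vries, ``Reformulation invariance and the axiomatic foundations of inference,'' arXiv:2606.21551.

\bibitem{Csiszar} I. Csisz\'ar, Ann. Statist. \textbf{19}, 2032 (1991).

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, Econometrica \textbf{89}, 475 (2021).

\bibitem{KS} M. Kupper and W. Schachermayer, ``Representation results for law invariant time consistent functions,'' Math. Financ. Econ. \textbf{2}, 189 (2009).

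\bibitem{Vanslette} K. Vanslette, Entropy \textbf{19}, 664 (2017); arXiv:1710.09373.

\bibitem{Jencova} A. Jen\v{c}ov\'a, ``Flat connections and Wigner--Yanase--Dyson metrics,'' Rep. Math. Phys. \textbf{52}, 331 (2003); arXiv:math-ph/0307057.

\bibitem{Molnar} L. Moln\'ar, ``Characterizations of certain means of positive operators,'' arXiv:1901.05504.
\end{thebibliography}

\end{document}
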